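# Convergence without Descent: Cycles Are the Only Obstruction for Error-Controlled Proximal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An unrolled network can be tied to an energy by requiring each layer to solve a proximal subproblem up to a relative error. Liu et al. (2018) state that this error condition makes the outputs converge to a critical point of any coercive semi-algebraic energy. Their proof needs every layer to lower the energy. For nonconvex energies this can fail, and the outputs can be periodic. We prove that periodicity is the only obstruction for bounded propagations: if the error condition, with a slightly larger tolerance, has no nonconstant periodic solution, then every bounded propagation has finite length and converges to a critical point. We assume no decrease of the energy or of a substitute for it, no Lipschitz gradient and no weak convexity. Under a mild surjectivity assumption, this identifies for each semi-algebraic model the exact tolerance up to which convergence holds for all networks. The proof is a closing lemma based on Lipschitz stratifications.

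## 1 Introduction

Many deep models for inverse problems are built by unrolling an optimization method and training some of its steps (Gregor and LeCun 2010). The underlying model is usually

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+r(x),\tag{1}$$

with a continuously differentiable fidelity $f$ and a proper lower semi-continuous prior $r$. The Proximal Alternating Direction Network (PADNet) of Liu et al. (2018) controls the trained steps with one test: the first-order residual of a proximal subproblem of weight $\mu^k$ must be at most $C$ times the step length. Their Theorem 1 asserts that, for coercive semi-algebraic $F$ and $\mu^k>2C$, the outputs then converge to a critical point.

That argument follows the theory of Absil, Mahony, and Andrews (2005) and Attouch, Bolte, and Svaiter (2013), which combines a Łojasiewicz inequality with *sufficient decrease*. Later work keeps this structure, whether it treats learned modules (Liu et al. 2020; Pritchard and Parhi 2026), line searches (Jia, Kanzow, and Mehlitz 2023) or weakly convex energies (Khanh et al. 2023). Convergence without descent is known for the subgradient method with steps of order $1/k$, by stratification arguments (Lai and Song 2025; Chzhen and Schechtman 2026). PADNet, however, has non-vanishing step sizes and never tests the energy. To our knowledge, what its error condition guarantees outside the descent regime has not been determined. This paper makes three contributions.

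**No Descent Assumption:** We replace sufficient decrease by the absence of periodic solutions. This hypothesis is purely qualitative, and it allows the energy to increase at every layer. It still gives finite length, and an error bound with the usual Łojasiewicz exponent up to a logarithm.

**Exact Tolerance:** The hypothesis is also necessary, apart from one borderline value of $C$. The rule $C<\mu/2$ is thus replaced by the true threshold of the given model. Where the earlier proof is valid, this threshold is at least $\mu/2$.

**A Closing Lemma:** We construct no Lyapunov function. Instead, we deform a stretch of any bounded propagation of infinite length into a cycle.

## 2 Proximal Alternating Direction Network

We recall the explicit network (EPADNet) of Liu et al. (2018). Throughout, $\partial$ is the limiting subdifferential. The weights $\mu^k$ belong to a set $\mathcal M$ with $0<\underline\mu:=\inf\mathcal M$ and $\bar\mu:=\sup\mathcal M<\infty$. Put $f^k(x)=f(x)+\frac{\mu^k}{2}\|x-x^k\|^2$.

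**Learned Proposal:** Layer $k$ computes

$$u^{k+1}\in\arg\min_u f^k(u)+\tfrac{\rho^k}{2}\|u-v^k+\lambda^k\|^2,\qquad v^{k+1}=\mathcal N^k(u^{k+1}+\lambda^k),$$

and $\lambda^{k+1}=\lambda^k+u^{k+1}-v^{k+1}$. The networks $\mathcal N^k$ are arbitrary, so we treat $v^{k+1}$ as an arbitrary vector.

**Correction and Residual:** The output of the layer is any point

$$x^{k+1}\in\operatorname{prox}_r(z^{k+1}),\qquad z^{k+1}=v^{k+1}-\nabla f^k(v^{k+1}),$$

where $\operatorname{prox}_r(z)=\arg\min_x r(x)+\frac12\|x-z\|^2$. It comes with the subgradient $w^{k+1}=\nabla f(x^{k+1})+z^{k+1}-x^{k+1}\in\partial F(x^{k+1})$. The residual that Liu et al. compute is

$$w^{k+1}+\mu^k(x^{k+1}-x^k)=(\mu^k-1)(x^{k+1}-v^{k+1})+\nabla f(x^{k+1})-\nabla f(v^{k+1}).$$

**Reachable Pairs:** For $k\ge1$, the pair $(x^k,w^k)$ lies in

$$\mathcal R=\{(x,w):x\in\operatorname{prox}_r(x+w-\nabla f(x))\}\subset\operatorname{gph}\partial F.$$

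The graph of $\partial F$ is semi-algebraic when $F$ is, and $\mathcal R$ is semi-algebraic when $f$ and $r$ are.

## 3 Convergence Guarantee without Descent

### 3.1 Convergence Behavior of Explicit PADNet

**Condition 1** (Error Condition). For all $k$,
$$\|w^{k+1}+\mu^k(x^{k+1}-x^k)\|\le C\|x^{k+1}-x^k\|.$$

No relation between $C$ and $\mu$ makes this condition sufficient by itself.

**Example 1.** Let $\mu^k=\mu$, $r=0$ and $f(x)=\frac14x^4-(\mu+\frac12)x^2$, a coercive polynomial. Start at $x^0=1$ and let the networks output $v^{k+1}=-x^k$. Since $f'(\pm1)=\mp2\mu$, we get $x^k=(-1)^k$ with zero residual. Neither cluster point is critical.

So Theorem 1 of Liu et al. (2018) needs a further hypothesis. Its proof treats a stationary point of a nonconvex subproblem as a global minimizer. At the least, one must exclude cycles.

**Definition 1.** Let $\Lambda\subset\operatorname{gph}\partial F$. A *$c$-chain* in $\Lambda$ is a sequence $(x_0,w_0),\dots,(x_q,w_q)\in\Lambda$ whose steps $\Delta_k=x_{k+1}-x_k$ are nonzero and satisfy
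$$\|w_{k+1}+\mu_k\Delta_k\|\le c\|\Delta_k\|\quad\text{for some }\mu_k\in\mathcal M.$$
It is a *$c$-cycle* if $q\ge1$ and its first and last pairs coincide. The *cycle tolerance* of $\Lambda$ is
$$C^*(\Lambda)=\inf\{c:\Lambda\text{ contains a }c\text{-cycle}\}\in[0,\infty].$$

Our main result is that excluding cycles is enough.

**Theorem 1** (Critical-Point Convergence without Descent). *Let $f$ be continuously differentiable, $r$ proper and lower semi-continuous, and $F$ semi-algebraic. Let $\{x^k\}$ be generated by EPADNet under Condition 1. Let $\Lambda\subset\operatorname{gph}\partial F$ be any semi-algebraic set containing $(x^k,w^k)$ for all large $k$, and suppose that*
$$C<\min\{\underline\mu,\ C^*(\Lambda)\}.$$
*Then either $\|x^k\|\to\infty$, or $\sum_k\|x^{k+1}-x^k\|<\infty$.*

*In the second case the limit satisfies $x^*\in\operatorname{prox}_r(x^*-\nabla f(x^*))$, and hence $0\in\partial F(x^*)$. Moreover, for some $K$ and all large $k$,*
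$$\|x^k-x^*\|\le K D_k^{\beta}\log^{n+1}(1/D_k),\qquad D_k=\max_{j\ge k}\|x^{j+1}-x^j\|.\tag{2}$$
*Here $\beta$ is the exponent in the Łojasiewicz inequality (4) at level $F(x^*)$, and the bound is read as $0$ if $D_k=0$.*

**Remark 1.** One may always take $\Lambda=\operatorname{gph}\partial F$, and a smaller set only weakens the hypothesis. The first alternative is impossible if $\operatorname{dom}r$ is bounded. It is also impossible if $F$ is coercive and $F(x^k)$ does not tend to $+\infty$.

**Theorem 2** (Exactness of the Cycle Tolerance). *Let $f$ and $r$ be as above and both semi-algebraic, and let $C<\underline\mu$.*

1. *If $C<C^*(\mathcal R)$, every bounded propagation satisfying Condition 1 converges to a critical point, whatever the networks.*
2. *Suppose that $v\mapsto\nabla f(v)+(\mu-1)v$ is onto for each $\mu\in\mathcal M$. If $C>C^*(\mathcal R)$, some nonconstant periodic propagation with weights in $\mathcal M$ satisfies Condition 1.*

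The surjectivity assumption says that the network can steer the input of the correction step. It holds if $f$ is bounded below and $\mu>1$. It also holds if $f$ is quadratic and $1-\mu$ is not an eigenvalue of its Hessian.

### 3.2 Estimating the Cycle Tolerance

Suppose some function on $\Lambda$ strictly decreases along every $c$-chain. Then $C^*(\Lambda)\ge c$. The function need not be continuous or related to $F$, and the amount of decrease is irrelevant.

Here are some explicit estimates. If $F$ is $C^1$ on an open set $U$, write $\Lambda_U$ for the graph of $\nabla F$ over $U$.

**Proposition 1.**

*(a) Suppose that for all $(x,w),(x',w')\in\Lambda$,*
$$F(x)\ge F(x')+\langle w',x-x'\rangle-\tfrac\kappa2\|x-x'\|^2.\tag{3}$$
*Then $F$ strictly decreases along $c$-chains with $c<\underline\mu-\kappa/2$. Hence $C^*(\Lambda)\ge\underline\mu-\kappa/2$.*

*(b) Let $\mathcal M=\{\mu\}$, and let $U=U_+\times U_-$ be a product of open convex sets in complementary orthogonal subspaces. Suppose $F+\mu\|\cdot\|^2$ is $C^1$ on $U$, $\gamma$-strongly convex in the first variable and $\gamma$-strongly concave in the second. Then $C^*(\Lambda_U)\ge\gamma/2$.*

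*(c) Let $\mathcal M=\{\mu\}$, and let $F$ be $C^2$ near a critical point $\bar x$. As the neighborhood $U$ shrinks to $\bar x$,*
$$C^*(\Lambda_U)\to\min\{|\mu+h/2|:h\text{ is an eigenvalue of }\nabla^2F(\bar x)\}.$$

### 3.3 Discussions

The passage from stationarity to global minimality in Liu et al. (2018) amounts to (3) with $\kappa=\mu^k$. Whenever it is legitimate, part (a) gives $C^*\ge\underline\mu/2$ and nonincreasing energies, so coercivity gives boundedness. Theorem 1 therefore contains the valid part of their theorem.

Part (a) also allows $C<\underline\mu$ for convex $F$, and $C<\underline\mu-\frac12$ for convex $f$ with any prior. These cases lie in the descent regime and also follow from Attouch, Bolte, and Svaiter (2013).

The new content lies outside that regime. For a simple instance, take $F(x)=\frac14x^4-2\mu x^2$. Near $0$ there are exact layers with $x^{k+1}\approx-x^k/3$, so the energy increases at every step. By part (c), Theorem 1 applies on a small neighborhood of $0$ for each $C<\mu$.

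Semi-algebraicity cannot be replaced by smoothness. Let $\psi\in C^\infty$ have a bounded Hessian and a bounded nonconvergent gradient trajectory (Absil, Mahony, and Andrews 2005). Put $F=\delta\psi$ and sample the corresponding trajectory of $-\nabla F$ at times $k/\mu$. The gradient changes by a relative amount $O(\delta)$ between samples, so Condition 1 holds with $C=O(\delta)$. Part (a) gives $C^*\ge\mu-O(\delta)$, yet the samples do not converge.

In spirit, Theorem 1 resembles the theorem of Coppel (1955) on interval maps without 2-cycles, and its proof resembles the closing lemma of Pugh (1967). We use neither result.

## 4 Conclusions

For semi-algebraic energies, bounded error-controlled propagations converge up to the tolerance at which the first cycle appears. Two matters are not settled here. We make no claim at $C=C^*$, and outside the descent regime we do not know whether coercivity alone rules out $\|x^k\|\to\infty$.

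## Supplemental Material

### Preliminaries

A *stratification* of a compact semi-algebraic set $X$ is a finite partition into connected semi-algebraic $C^1$ submanifolds, called strata, such that each skeleton $X^j$ is closed. Here $X^j$ is the union of the strata of dimension at most $j$. The stratification is *compatible* with a family $\mathcal A$ if $A\cap X$ is a union of strata for each $A\in\mathcal A$. A vector field on a subset of $X$ is *tangent* if at each point it is tangent to the stratum through that point.

We use three published results. In the first two, $\mathcal A$ is a finite family of semi-algebraic sets.

**Fact 1** (Mostowski 1985; Parusiński 1994; Nguyen and Valette 2016). Suppose $\mathcal A$ contains a singleton of $X$. There are a compatible stratification and a constant $K$ such that, for $j\ge1$ and compact $W$ with $X^{j-1}\subset W\subset X^j$, every $L$-Lipschitz tangent field on $W$ extends to a $KL$-Lipschitz tangent field on $X^j$.

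The usual statement also involves a bound for the field on the lowest nonempty skeleton. That bound is zero here, because $X^0\ne\emptyset$.

**Fact 2** (Kurdyka 1992; Kurdyka and Parusiński 2006). There are a compatible stratification and a constant $K$ such that any two points $p,q$ of a stratum are joined within it by a piecewise $C^1$ path of length at most $K\|p-q\|$.

**Fact 3** (Bolte et al. 2007). Let $F$ be proper, lower semi-continuous and semi-algebraic.

(i) Its domain is a finite disjoint union of semi-algebraic $C^1$ manifolds $M$ on which $F$ is $C^1$. For $x\in M$, every $w\in\partial F(x)$ projects onto $T_xM$ as the gradient of $F|_M$.

(ii) For each bounded set $B$ and $F^*\in\mathbb R$, there are $\tau,K_1>0$ and $\beta\in(0,1]$ such that
$$|F(x)-F^*|\le K_1\|w\|^{1+\beta}\quad\text{if }x\in B,\ w\in\partial F(x),\ |F(x)-F^*|<\tau.\tag{4}$$

**Deformations.** A *deformation* of a stratified set $X$ is the flow $(g_s)_{0\le s\le1}$ of a finite sum $\xi_s=\sum_lc_l(s)\zeta_l$. Here the $\zeta_l$ are Lipschitz tangent fields on $X$, and the $c_l$ are bounded and piecewise continuous. Its *cost* is $\int_0^1\operatorname{Lip}(\xi_s)\,ds$. We write $T_g(y)$ for the length of $s\mapsto g_s(y)$. Costs add under concatenation.

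Solutions exist locally within each stratum, in both time directions, and they are unique in $X$. Since $X$ is compact, the flow is global and maps each stratum onto itself. If the cost is at most $\eta\le\frac14$, Gronwall's inequality gives
$$\operatorname{Lip}(g_s-\mathrm{id})\le2\eta,\qquad T_g(y')\le T_g(y)+2\eta\|y-y'\|.\tag{5}$$
In particular, $g_s$ changes distances by a factor of at most $2$.

### Proof of Theorem 1

Lemmas 1–3 construct cheap deformations. Lemma 4 uses them to close chains, and Lemma 5 deduces a length bound.

**Lemma 1** (Moving a point in its stratum). *Let $X\subset\mathbb R^N$ be a closed ball and $\mathcal A$ a finite semi-algebraic family. There are a compatible stratification with $X^0\neq\emptyset$ and a constant $K$ with the following property. If $p,q$ lie in one stratum of dimension $j\ge1$ and $\delta:=\operatorname{dist}(p,X^{j-1})\ge K\|p-q\|$, then some deformation $g$ satisfies*
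$$g_1(p)=q,\qquad \operatorname{cost}(g)\le K\|p-q\|/\delta,\qquad T_g(p)\le K\|p-q\|.$$

*Proof.* Add a singleton to $\mathcal A$, put $X^N=X$, and proceed downward in $j$. Given $X^j$ with $j\ge1$, use Fact 1 to choose a stratification $\Sigma_j$ of $X^j$ compatible with $\mathcal A$ and with all strata chosen so far. Refine it by Fact 2. Keep the $j$-dimensional strata of the refinement, and let $X^{j-1}$ be the union of the others. Finally, keep the points of $X^0$.

The kept strata stratify $X$ and have the path property of Fact 2. Each kept stratum of dimension at most $j$ lies in a stratum of $\Sigma_j$, and is open in it if its dimension is $j$. Also, $X^{j-1}$ contains the $(j-1)$-skeleton of $\Sigma_j$. So a Lipschitz tangent field on $X^{j-1}$, or on $X^{j-1}$ together with one more point of $X^j$, extends to a tangent field on $X^j$ at the loss of a constant factor.

Let $e$ be a unit tangent vector at $y\in X^j\setminus X^{j-1}$. Start from the field equal to $e$ at $y$ and to $0$ on $X^{j-1}$, and extend it repeatedly. This gives a tangent field on $X$ with value $e$ at $y$ and Lipschitz constant $O(1/\operatorname{dist}(y,X^{j-1}))$.

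Join $p$ to $q$ in their stratum by a path $\gamma$ of length $O(\|p-q\|)$. For $K$ large, it stays at distance at least $\delta/2$ from $X^{j-1}$. Extend an orthonormal tangent basis at $\gamma(s_0)$ to fields $\zeta_1,\dots,\zeta_j$ with Lipschitz constants $O(1/\delta)$. For $s$ near $s_0$, we can write $\gamma'(s)=\sum_lc_l(s)\zeta_l(\gamma(s))$ with $\|c(s)\|\le2\|\gamma'(s)\|$. Finitely many such intervals cover $[0,1]$. The resulting deformation carries $p$ along $\gamma$ at cost $O(\|p-q\|/\delta)$. ∎

The next lemma shows that, up to cheap deformations, only polylogarithmically many kinds of points exist at resolution $\varepsilon$. The flags in its proof are a variant of Mostowski's chains.

**Lemma 2** (Few classes). *For the stratification of Lemma 1 there are $K_0\ge1$ and $\eta_0>0$ such that the following holds. For $0<\eta\le\eta_0$ and $0<\varepsilon\le\frac12$, the ball $X$ splits into at most $K_\eta\log^N(1/\varepsilon)$ sets, called $(\eta,\varepsilon)$-classes. If $y,y'$ lie in one class and $h$ is a deformation of cost at most $\eta_1\in[\eta,\eta_0]$, then some deformation $g$ of cost at most $K_0\eta_1$ satisfies*
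$$\|g_1(h_1(y))-y'\|\le5\varepsilon,\qquad T_g(h_1(y))\le K_0\big(\|h_1(y)-y'\|+\varepsilon\big).$$

*Proof.* We attach a flag $p_0,\dots,p_J$ to $y$, and write $\rho_l=\|y-p_l\|$. Let $p_0$ be a point of $X^0$ nearest to $y$. While $\rho_l>\varepsilon$, take the least $j$ with $\operatorname{dist}(y,X^j)\le2^{-j-1}\rho_l$, and let $p_{l+1}$ be a point of $X^j$ nearest to $y$.

The dimensions $j$ strictly increase, so the process stops at some $J\le N$ with $\rho_J\le\varepsilon$. By the choice of $j$,
$$\rho_{l+1}\le\rho_l/4,\qquad\operatorname{dist}(p_{l+1},X^{j-1})\ge2^{-N-1}\rho_l.\tag{6}$$
The increments $a_l=p_{l+1}-p_l$ satisfy $\rho_l/2\le\|a_l\|\le2\rho_l$.

Split the shell $\{\varepsilon/2\le\|a\|\le\operatorname{diam}X\}$ into $O_\eta(\log(1/\varepsilon))$ cells, on each of which $\|a-a'\|\le\eta\|a\|$. The class of $y$ records $J$, the strata of the $p_l$ and the cells of the $a_l$. This gives the stated count.

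Let $y'$ be in the same class, with flag $p'_l$. Put $\hat p_l=h_1(p_l)$, $m_l=p_l'-\hat p_l$ and $V=\|m_J\|$. Then $m_0=0$, and (5) gives
$$\|m_{l+1}-m_l\|\le6\eta_1\rho_l,\qquad V\le\|h_1(y)-y'\|+3\varepsilon.\tag{7}$$
If $J=0$, take $g=\mathrm{id}$. Otherwise, let $l_0$ be the largest $l\in\{1,\dots,J\}$ with $V\le\eta_1\rho_{l-1}$, and let $l_0=1$ if there is none. Then
$$\eta_1\rho_l<V\quad\text{for }l_0\le l<J.\tag{8}$$

For $l=l_0,\dots,J$ in turn, we move the current image of $\hat p_l$ to $p_l'$. These two points lie in the same stratum. We claim that their distance is $O(\min\{V,\eta_1\rho_{l-1}\})$. Given the claim, (5) and (6) show that Lemma 1 applies when $\eta_0$ is small. The move then costs $O(\eta_1)$, and the moved point travels $O(V)$.

For $l=l_0$, the claim follows from (6), (8) and
$$\|m_{l_0}\|\le V+6\eta_1\sum_{l_0\le l<J}\rho_l,$$
together with $\|m_1\|\le6\eta_1\rho_0$ when $l_0=1$. For $l>l_0$, the earlier moves cost $O(\eta_1)$ in total and send $\hat p_{l-1}$ to $p'_{l-1}$. By (5) and (7), they send $\hat p_l$ to within $O(\eta_1\rho_{l-1})$ of $p_l'$. This is $O(V)$ by (8), which proves the claim.

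Let $g$ be the concatenation of these at most $N$ moves. During move $l<J$, the image of $\hat p_J$ is within $O(\rho_l)$ of the moved point. By (5) and (8), it travels $O(V+\eta_1\rho_l)=O(V)$. Hence $g_1(\hat p_J)=p_J'$ and $T_g(\hat p_J)=O(V)$. The lemma follows from $\|h_1(y)-\hat p_J\|\le2\varepsilon$ and $\|y'-p_J'\|\le\varepsilon$. ∎

From now on $N=n+1$, and we identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$. Multiplicative control of functions along tangent fields is a familiar part of the theory behind Fact 1. We need a set-valued version.

**Lemma 3** (Transport of subgradients). *Let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be bounded and semi-algebraic, and let $0<\sigma<1$. There are a ball $X\subset\mathbb R^{n+1}$ containing the first projection of $\Gamma$, a finite semi-algebraic family $\mathcal A$ containing $\mathbb R^n$, and $\eta_\sigma>0$ with the following property. Let $g$ be a deformation of cost at most $\eta_\sigma$, for a stratification compatible with $\mathcal A$. Then for each $(x,w)\in\Gamma$ with $w\ne0$ and each $s$, there is $w'$ with*
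$$(g_s(x),w')\in\Gamma,\qquad\|w'-w\|\le\sigma\|w\|.$$

*Proof.* Cover the unit sphere by finitely many semi-algebraic sets $E$ of diameter at most $\sigma/2$. By $C^1$ cell decomposition, each set
$$\{(x,\|w\|):(x,w)\in\Gamma,\ w\neq0,\ w/\|w\|\in E\}$$
is a finite union of graphs $t=\phi(x)$ and bands $\phi_1(x)<t<\phi_2(x)$ over locally closed $C^1$ cells $S$. The bounding functions are bounded and $C^1$, and we may assume that each is positive or identically zero.

It suffices to ensure that $g_s$ preserves each $S$ and changes each positive $\phi$ by a factor within $1\pm\sigma/2$. Indeed, keeping the relative position in a band then gives $w'$ with direction in the same set $E$ and with $|\|w'\|-\|w\||\le\sigma\|w\|/2$.

Put $\delta(x)=\min\{1,\operatorname{dist}(x,\bar S\setminus S)\}$. The Lipschitz constant of $\phi$ on the compact set $\{x\in S:\delta(x)\ge t\}$ is finite and semi-algebraic in $t$. It is therefore $O(t^{-m})$ for some integer $m\ge1$. The function $\psi=\delta^m\phi$ is then Lipschitz on $S$, since for $\delta(x)\le\delta(y)$,
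$$|\psi(x)-\psi(y)|\le\delta(x)^m|\phi(x)-\phi(y)|+\phi(y)|\delta(x)^m-\delta(y)^m|=O(\|x-y\|).$$

Let $\mathcal A$ consist of $\mathbb R^n$ and all the sets $S$, $\bar S\setminus S$ and $\operatorname{gph}\psi$, and take $X$ large enough to contain the bounded ones. Suppose $g$ has cost $\eta$, and let $x\in S$. Then $g_s(x,0)=(x',0)$ and $g_s(x,\psi(x))=(x'',\psi(x''))$ for some $x',x''\in S$.

By (5), both $\|x''-x'\|$ and $|\psi(x'')-\psi(x)|$ are at most $2\eta\psi(x)$. Hence $\psi(x')/\psi(x)=1+O(\eta)$. Since $g_s$ maps $\bar S\setminus S$ onto itself, also $\delta(x')/\delta(x)=1+O(\eta)$. Thus $\phi(x')/\phi(x)=1+O(\eta)$. ∎

In the next two lemmas, $C<C'<\underline\mu$, and $\Gamma\subset\operatorname{gph}\partial F$ is a bounded semi-algebraic set such that

- $\Gamma$ contains no $C'$-cycle, and
- $|F(x)-F^*|\le K_1\|w\|^{1+\beta}$ on $\Gamma$.

For a chain, write $d_k=\|\Delta_k\|$ and call $L=\sum_kd_k$ its length.

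The constants in $O(\cdot)$ and $\asymp$ now depend only on $C,C',\underline\mu,\bar\mu$. Suppose $\|w+\mu\Delta\|\le c\|\Delta\|$ with $c\le C'$ and $\Delta\neq0$. Then
$$(\mu-C')\|\Delta\|\le\|w\|\le2\mu\|\Delta\|.\tag{9}$$
For small $\sigma$, perturbing $w$ and $\Delta$ by $O(\sigma)\|\Delta\|$ keeps $\Delta$ nonzero and raises the tolerance $c$ by $O(\sigma)$.

Fix $\sigma$ so small that the finitely many tolerances $C+O(\sigma)$ arising below are less than $C'$. Take $X$ and $\mathcal A$ from Lemma 3, add the manifolds of Fact 3(i) to $\mathcal A$, and apply Lemmas 1 and 2. Constants in $O_\sigma(\cdot)$ may depend on these choices.

**Lemma 4** (Closing lemma). *There are $\eta,K_2>0$ with the following property. Consider a $C$-chain in $\Gamma$ with steps $d_k\le D$. If $x_0$ and $x_q$ lie in one $(\eta,\varepsilon)$-class, where $\varepsilon\le\eta d_0$, then $L\le K_2D^\beta$.*

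*Proof.* **Step 1: a small gap can be closed.** Consider any chain in $\Gamma$ of tolerance $C+O(\sigma)$. We show that no deformation $g$ satisfies
$$\operatorname{cost}(g)\le\min\{\sigma,\eta_\sigma\},\qquad T_g(x_q)\le\sigma L,\qquad\|g_1(x_q)-x_0\|\le\sigma d_0.\tag{10}$$
Suppose one does, with field $\xi_s$. Every curve $s\mapsto g_s(x_k)$ has speed at most
$$\omega(s)=\|\xi_s(g_s(x_q))\|+2L\operatorname{Lip}(\xi_s),\qquad\text{and}\quad\int_0^1\omega\le3\sigma L.$$
Choose $0=s_0\le\dots\le s_q=1$ with $\int_{s_k}^{s_{k+1}}\omega\le3\sigma d_k$, and put $\tilde x_k=g_{s_k}(x_k)$. By (5), step $k$ changes by at most $5\sigma d_k$.

For $k\ge1$, Lemma 3 and (9) give $(\tilde x_k,\tilde w_k)\in\Gamma$ with $\|\tilde w_k-w_k\|=O(\sigma)d_{k-1}$. Replace the first pair by the last, which changes the first step by at most $\sigma d_0$. The result is a $C'$-cycle in $\Gamma$, a contradiction.

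**Step 2: a large gap is almost orthogonal to the subgradients.** Now take a chain as in the lemma, and suppose $L>K_2D^\beta$. We will take $\eta$ small and $K_2$ large, independently of the chain. Put $z=x_0-x_q$.

Apply Lemma 2 with $y=x_q$, $y'=x_0$ and $h=\mathrm{id}$. It gives a deformation $g$, with field $\xi_s$ and cost at most $K_0\eta$, such that
$$\|g_1(x_q)-x_0\|\le5\eta d_0,\qquad T_g(x_q)\le K_0(\|z\|+\eta L).$$
For small $\eta$, Step 1 forces $\sigma L/(2K_0)\le\|z\|\le L$.

The averaged field $\zeta=\int_0^1\xi_s\,ds$ is tangent and $K_0\eta$-Lipschitz. Comparing it with $g_1(x_q)-x_q=\int_0^1\xi_s(g_s(x_q))\,ds$ gives
$$\|\zeta(x_q)-z\|\le K_0\eta\,T_g(x_q)+5\eta d_0.$$
Hence $\|\zeta-z\|=O_\sigma(\eta)\|z\|$ within distance $4L$ of $x_q$.

Let $h_s$ be the flow of $\zeta$. For small $\eta$, it has speed at most $2L$ in that region. So the points $h_s(x_k)$, $0\le s\le1$, stay there, and
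$$\|\zeta(h_s(x_k))-z\|\le O_\sigma(\eta)\|z\|\le\sigma\|z\|.\tag{11}$$

Fix $k\ge1$. Lemma 3 gives $(h_s(x_k),w(s))\in\Gamma$ with $\|w(s)-w_k\|\le\sigma\|w_k\|$. The curve $h_s(x_k)$ stays in one manifold of Fact 3(i). Therefore
$$\tfrac{d}{ds}F(h_s(x_k))=\langle w(s),\zeta(h_s(x_k))\rangle,$$
which is within $3\sigma\|w_k\|\|z\|$ of $\langle w_k,z\rangle$. On the other hand, the Łojasiewicz inequality at both ends gives
$$|F(h_1(x_k))-F(x_k)|\le5K_1\|w_k\|(2\bar\mu D)^\beta\le\sigma\|w_k\|\|z\|$$
when $K_2$ is large. With $\nu=z/\|z\|$, the mean value theorem yields
$$|\langle w_k,\nu\rangle|\le4\sigma\|w_k\|,\qquad1\le k\le q.\tag{12}$$

**Step 3: the drift along $\nu$ can be removed.** Since $-\sum_k\langle\Delta_k,\nu\rangle=\|z\|$, we can choose
$$0\le b_k\le\max\{0,-\langle\Delta_k,\nu\rangle\}\quad\text{with}\quad\sum_kb_k=\|z\|.$$
Put $\Delta_k^\circ=\Delta_k+b_k\nu$, and let $w^\circ_{k+1}$ be the projection of $w_{k+1}$ onto $\nu^\perp$. By (9) and (12),
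$$\|w^\circ_{k+1}+\mu_k\Delta_k\|\le C_1d_k,\qquad C_1=C+O(\sigma)<C'.$$
Replacing $\Delta_k$ by $\Delta_k^\circ$ lowers the quantity $\|w^\circ_{k+1}+\mu_k\Delta\|^2-C_1^2\|\Delta\|^2$ by
$$(\mu_k^2-C_1^2)\big(\langle\Delta_k,\nu\rangle^2-\langle\Delta_k^\circ,\nu\rangle^2\big)\ge0.$$
Thus $\|w^\circ_{k+1}+\mu_k\Delta^\circ_k\|\le C_1\|\Delta_k^\circ\|$. By (9), $\|\Delta_k^\circ\|\asymp\|w^\circ_{k+1}\|\asymp d_k$.

Put $s_k=\sum_{l<k}b_l/\|z\|$ and $\hat x_k=h_{s_k}(x_k)$. By (5), (11) and $b_k\le d_k$,
$$\hat x_{k+1}-\hat x_k=\Delta_k^\circ+O(\sigma)d_k.$$
Lemma 3 supplies $(\hat x_{k+1},\hat w_{k+1})\in\Gamma$ with $\hat w_{k+1}=w^\circ_{k+1}+O(\sigma)d_k$. We obtain a chain of tolerance $C+O(\sigma)$ whose steps are comparable to the original ones. It starts at $x_0$ and ends at $h_1(x_q)$, and (11) gives $\|h_1(x_q)-x_0\|=O_\sigma(\eta)L$.

Apply Lemma 2 again, with this $h$ and with $\eta_1=K_0\eta$. It moves the new endpoint to within $5\eta d_0$ of $x_0$, at cost at most $K_0^2\eta$, along a path of length $O_\sigma(\eta)L$. For small $\eta$, the new chain therefore satisfies (10). This contradicts Step 1. ∎

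**Lemma 5** (Short steps give short chains). *There are $D_0,K>0$ such that every $C$-chain in $\Gamma$ with steps at most $D\le D_0$ has length at most $KD^\beta\log^{n+1}(1/D)$.*

*Proof.* Fix a $C$-chain. Let $\ell(D)$ be the largest length of a stretch of consecutive steps that are all at most $D$. Use the $(\eta,\eta D^2)$-classes. Their number $N_D$ is at most a constant times $\log^{n+1}(1/D)$.

In such a stretch, take the first index $i$ with $d_i>D^2$. Let $j\ge i$ be the last index in the stretch for which $x_j$ has the same class as $x_i$. By Lemma 4, the part from $i$ to $j$ has length at most $K_2D^\beta$. Pass over step $j$, if there is one, and repeat from $x_{j+1}$.

The class just used never occurs again, so there are at most $N_D$ rounds. The remaining steps form at most $N_D+1$ stretches with steps at most $D^2$. Hence
$$\ell(D)\le N_D(K_2D^\beta+D)+(N_D+1)\,\ell(D^2).\tag{13}$$

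Choose $D_0<\frac12$ so that $(N_D(K_2+2)+1)D^{\beta/2}\le1$ for all $D\le D_0$. By (13), the bound $\ell(D^2)\le D^\beta$ implies $\ell(D)\le D^{\beta/2}$. The chain is finite, so $\ell(D^{2^m})=0$ for large $m$. Downward induction on $m$ gives $\ell(D)\le D^{\beta/2}$ for all $D\le D_0$. Substituting $\ell(D^2)\le D^\beta$ into (13) proves the lemma. ∎

**Completion of the proof of Theorem 1.** A pair $(x,w)$ belongs to $\mathcal R$ exactly when
$$r(y)\ge r(x)+\langle w-\nabla f(x),y-x\rangle-\tfrac12\|y-x\|^2\quad\text{for all }y.$$
By lower semi-continuity, $\mathcal R$ is closed. Taking $y$ to be the limit point shows that $(x,w)\mapsto F(x)$ is continuous on $\mathcal R$. This argument is standard; see Pauwels (2024).

If the sequence is eventually constant, Condition 1 gives $w^k=0$ for large $k$, and we are done. Otherwise, discard an initial segment and all zero steps. This leaves an infinite $C$-chain in $\Lambda\cap\mathcal R$, with steps $d_k$. Choose $C'$ with $C<C'<\min\{\underline\mu,C^*(\Lambda)\}$. Suppose that $\|x^k\|\not\to\infty$. Let $x^*$ be a cluster point, and let $B$ be the closed unit ball about it.

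We first show that $d_k\to0$ along the indices with $x^k\in B$. Otherwise, infinitely many of these indices have $d_k\ge\varepsilon>0$. Among them are $i<j$ with $\|x^i-x^j\|/\varepsilon$ arbitrarily small. In the chain from $i$ to $j$, replace the first pair by the last. This gives a $C'$-cycle in $\Lambda$, a contradiction.

By (9), it follows that $(x^{k+1},w^{k+1})\to(x^*,0)$ along a subsequence. So $(x^*,0)\in\mathcal R$, which is the asserted fixed-point property.

Apply (4) with $F^*=F(x^*)$, and set
$$\Gamma=\{(x,w)\in\Lambda:x\in B,\ \|w\|\le1,\ |F(x)-F^*|<\tau\}.$$
Lemma 5 applies to $\Gamma$. By continuity on $\mathcal R$, there is $\rho\in(0,\frac12)$ such that $\Gamma$ contains every pair of $\Lambda\cap\mathcal R$ with $\|x-x^*\|\le2\rho$ and $\|w\|\le\rho$.

Choose $D\le\min\{D_0,\rho/4,\rho/(2\bar\mu)\}$ so that the bound in Lemma 5 is at most $\rho/2$. Then choose $k_0$ such that $\|x^{k_0}-x^*\|\le\rho/4$, and $d_k\le D$ whenever $k\ge k_0$ and $x^k\in B$.

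Suppose $x^{k_0},\dots,x^k$ lie within $\rho$ of $x^*$. The pairs with indices $k_0+1,\dots,k+1$ then form a chain in $\Gamma$ with steps at most $D$. Consequently,
$$\|x^{k+1}-x^*\|\le\rho/4+D+\rho/2\le\rho.$$
By induction, the whole tail lies in $\Gamma$ and has length at most $\rho/2$. The sequence therefore has finite length and converges to $x^*$. Applying Lemma 5 with $D=D_k$ gives (2). ∎

### Proof of Theorem 2

The first part is Theorem 1 with $\Lambda=\mathcal R$. For the second, repeat a $C$-cycle in $\mathcal R$ periodically. By surjectivity, there is $v^{k+1}$ with
$$v^{k+1}-\nabla f(v^{k+1})-\mu_k(v^{k+1}-x_k)=x_{k+1}+w_{k+1}-\nabla f(x_{k+1}).$$
A residual unit with a free bias can output this vector. By the definition of $\mathcal R$, the correction step can then return $x_{k+1}$ with subgradient $w_{k+1}$. So Condition 1 holds at every layer. ∎

### Proof of Proposition 1

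Along a $c$-chain, put $e_{k+1}=w_{k+1}+\mu_k\Delta_k$.

(a) Inequality (3) gives
$$F(x_k)-F(x_{k+1})\ge(\mu_k-\kappa/2)d_k^2-\langle e_{k+1},\Delta_k\rangle\ge(\underline\mu-\kappa/2-c)d_k^2.$$

(b) Use superscripts $\pm$ for the two components. Bound $F(x_k^+,x_{k+1}^-)$ from below by convexity at $x_{k+1}$, and from above by concavity at $x_k$. This gives
$$F(x_k)-F(x_{k+1})\ge-\langle w_{k+1}^+,\Delta_k^+\rangle-\langle w_k^-,\Delta_k^-\rangle+(\tfrac\gamma2-\mu)\|\Delta_k^+\|^2+(\tfrac\gamma2+\mu)\|\Delta_k^-\|^2.$$
Sum around a $c$-cycle and apply the Cauchy–Schwarz inequality twice:
$$\begin{aligned}0&\ge\tfrac\gamma2\sum_k d_k^2+\mu\sum_k\big(\|\Delta_k^-\|^2+\langle\Delta_{k-1}^-,\Delta_k^-\rangle\big)-\sum_k\langle e_{k+1},\Delta_k^++\Delta_{k+1}^-\rangle\\&\ge(\tfrac\gamma2-c)\sum_k d_k^2.\end{aligned}$$
Hence $c\ge\gamma/2$.

(c) The lower bound is trivial if the stated minimum is zero. Otherwise, apply (b) to the positive and negative eigenspaces of $\nabla^2F(\bar x)+2\mu I$, using continuity of the Hessian. For the upper bound, let $\nu$ be a unit eigenvector with eigenvalue $h$. As $t\to0$, the points $\bar x\pm t\nu$ form a cycle of tolerance $|\mu+h/2|+o(1)$. ∎
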